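# The Capacity of Maximal Margin Classification in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein and Bousquet classify in a metric space with $\ell_1$-bounded combinations of distance functions, and they bound the Rademacher average of this class by an entropy integral. We replace their estimate by a two-sided result. To every bounded metric space we associate a sequence $\Lambda_n$, defined by chaining. We show that $64n$ points can never be shattered with a margin above $C\Lambda_n$. Conversely, $n$ points of the same space can always be shattered with margin $c\varepsilon\Lambda_{256n}$ once the distances are changed by a factor of at most $1+\varepsilon$. Up to universal constants, this is therefore the best margin bound that is stable under small distortions of the metric, for every space and at every scale. We also obtain a localized Rademacher bound which contains that of Hein and Bousquet, and an error bound for their algorithm. Examples show that covering numbers cannot give such a characterization.

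## 1 Introduction

When data come with distances and nothing else, one would like to read off from the distances how many examples a classifier needs. Hein and Bousquet [16, 17] embed a metric space $(\mathcal X,d)$ isometrically into a Banach space and separate the classes there with maximal margin. The decision functions are linear combinations of the functions $d(\cdot,z)$, and the norm is the $\ell_1$-norm of the coefficients. For the ball $\mathcal F_2$ of radius $B$ and a sample of size $m$ from a compact space, Theorem 6 of [16] gives

$$\widehat R_m(\mathcal F_2)\le \frac{CB}{\sqrt m}\int_0^\infty\sqrt{\log N(s/2,\mathcal X,d)}\,ds. \tag{1}$$

This estimate loses in two ways. The integral may diverge although learning is easy. When it converges, the resulting sample size for margin $\gamma$ is of order $\gamma^{-2}$, however small the space is.

Later work on metric spaces has mostly treated the larger class of all Lipschitz functions [14, 19]. Ashlagi et al. [4] returned to combinations of distance functions. They showed that one third of the diameter is the threshold above which a margin makes every space learnable. Below it the behaviour depends on the space, and total boundedness is sufficient.

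Since the class is a convex hull, one can also apply results on the entropy, fat-shattering dimension and local complexity of convex hulls [5, 7, 9, 12, 20]. Discrepancy theory offers a related route [2, 10, 21]. In particular, Mendelson [21] bounds discrepancy by a chaining functional from which the first levels are removed. The matching lower bounds in this literature concern specially chosen classes, or classes with a prescribed entropy growth. To our knowledge, no lower bound matching the upper bound on an arbitrary given metric space was known.

Such a lower bound is the main contribution of this article. In Section 2 we define the relevant functional and state the result. Section 3 proves the upper bounds, by adapting known chaining and rounding techniques. Section 4 proves the lower bound. In Section 5 we compare our result with (1) and work out examples.

## 2 The Margin Dimension of a Metric Space

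### 2.1 The Function Class

Throughout, $(\mathcal X,d)$ is a metric space of finite diameter $\Delta$. It need not be compact. The letters $c,C$ denote positive universal constants. We consider the class

$$\mathcal F_d=\Big\{b+\sum_i\beta_i\,d(\cdot,z_i)\ :\ b\in\mathbb R,\ z_i\in\mathcal X,\ \sum_i|\beta_i|\le1\Big\},$$

where the sums are finite. The algorithm of [16] maximizes the margin $\min_i y_if(x_i)$ over $f\in\mathcal F_d$.

**Definition 1.** *Let $\gamma>0$. Points $x_1,\dots,x_n$ are $\gamma$-shattered by $\mathcal F_d$ if for every $y\in\{\pm1\}^n$ some $f\in\mathcal F_d$ satisfies $y_if(x_i)\ge\gamma$ for all $i$. The margin dimension $\mathrm{fat}_\gamma(d)$ is the supremum of such $n$.*

This dimension determines the difficulty of the learning problem. If it is at least two, then the optimal number of examples for learning distributions separable with margin $\gamma$, to small error $\eta$ and with small failure probability $\delta$, is of order $(\mathrm{fat}_\gamma(d)+\log(1/\delta))/\eta$ [1, 3].

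We need the following standard duality, compare [4].

**Lemma 1.** *If $x_1,\dots,x_n$ are $\gamma$-shattered, then every vector of $[-\gamma,\gamma]^n$ equals $(f(x_i))_i$ for some $f\in\mathcal F_d$. Conversely, if $\sup_z|\sum_ia_id(x_i,z)|\ge\gamma'\|a\|_1$ for all $a\in\mathbb R^n$, then the points are $\gamma$-shattered for every $\gamma<\gamma'$.*

*Proof.* A closed convex set contains $[-\gamma,\gamma]^n$ if and only if its support function is at least $\gamma\|\cdot\|_1$. For the first claim, apply this to the convex hull of the $2^n$ vectors which witness the shattering. For the second, apply it to the closure of $\{(f(x_i))_i:f\in\mathcal F_d\}$, and recall that a convex subset of $\mathbb R^n$ contains the interior of its closure. □

### 2.2 The Chaining Functional

Put $N_k=2^{2^k}$.

**Definition 2.** *For integers $n,m\ge1$ let*

$$\Gamma_{n,m}(d)=\inf\ \sup_{x\in\mathcal X}\ \sum_{k\ge0:\ 2^k\le m}2^{k/2}\,d(x,T_k),$$

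*where the infimum runs over nonempty sets $T_k\subset\mathcal X$ with $|T_k|\le nN_k$. Further let*

$$\Lambda_n(d)=\frac{\Gamma_{n,n}(d)}{\sqrt n},\qquad \nu(\gamma)=\inf\{n\ge1:\Lambda_n(d)<\gamma\}.$$

We omit $d$ when the metric is clear. The definition differs from Talagrand's functional $\gamma_2$ [26] in two respects: the sum is truncated, and every level may use $n$ times as many points. Repeating the last set of a sequence $j$ times shows that

$$\Gamma_{n,2^jm}\le 4\cdot2^{j/2}\,\Gamma_{n,m}. \tag{2}$$

### 2.3 The Margin Dimension in Terms of the Functional

**Theorem 1.** *Let $(\mathcal X,d)$ be a bounded metric space and $n\ge1$.*

*(i) If $64n$ points are $\gamma$-shattered by $\mathcal F_d$, then $\gamma\le168\,\Lambda_n(d)$.*

*(ii) If $0<\varepsilon\le1$ and $0<\gamma\le2^{-22}\varepsilon\,\Lambda_{256n}(d)$, then there is a metric $d'$ on $\mathcal X$ with $d\le d'\le(1+\varepsilon)d$ such that $n$ points are $\gamma$-shattered by $\mathcal F_{d'}$.*

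Since $\Lambda_n(d')\le2\Lambda_n(d)$ for these metrics, we get the following consequence.

**Corollary 1.** *For every bounded metric space, every $\gamma>0$ and every $0<\varepsilon\le1$,*

$$\frac1{256}\,\nu\Big(\frac{2^{22}\gamma}{\varepsilon}\Big)-1\ \le\ \sup_{d\le d'\le(1+\varepsilon)d}\mathrm{fat}_\gamma(d')\ \le\ 64\,\nu\Big(\frac{\gamma}{336}\Big).$$

Let us explain in which sense this is optimal. Suppose that a quantity $\Psi_n(d)$ bounds, for all metrics, the margin with which $n$ points can be shattered. Suppose also that $\Psi_n(d')\le K\Psi_n(d)$ whenever $d\le d'\le2d$, as is the case for entropy integrals and majorizing measure bounds. Then (ii) gives $\Psi_n(d)\ge2^{-22}\Lambda_{256n}(d)/K$. Thus no such bound improves on (i), beyond constants in the margin and the number of points, on even a single space.

The perturbation in (ii) cannot be omitted. Take an infinite set with all nonzero distances equal to one, so that $\Lambda_n\ge1/\sqrt2$ for all $n$. Let $d\le d'\le(1+\varepsilon)d$, let $n$ be even, and let $y$ be a balanced labelling of $n$ distinct points. Then $\frac1n\sum_iy_if(x_i)\le\frac1n+\varepsilon$ for all $f\in\mathcal F_{d'}$. The same example shows that the linear dependence on $\varepsilon$ is correct.

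## 3 Upper Bounds using Rademacher Averages

### 3.1 Decomposition of the Function Class

**Proposition 1.** *Let $G>\Gamma_{n,m}$. There are a linear space $E_0$ of continuous functions with $\dim E_0\le2n+1$, finitely many continuous functions $u_j$ with $\|u_j\|_\infty\le1$, and weights $1\le w_j\le m$ with $\sum_je^{-w_j}\le n$, such that every $f\in\mathcal F_d$ can be written as*

$$f=v+\sum_j\lambda_ju_j+h,\qquad v\in E_0,\quad\sum_j\sqrt{w_j}\,|\lambda_j|\le6G,\quad\|h\|_\infty\le\frac{4G}{\sqrt m}.$$

*Proof.* Choose sets $T_k$ for which the supremum in Definition 2 is at most $G$. We use only the levels $k\in\{0,4,\dots,q\}$, where $q$ is the largest multiple of $4$ with $2^q\le m$.

Let $E_0$ be spanned by the constants and the functions $d(\cdot,t)$, $t\in T_0$. For $k\ge4$ and $t\in T_k$, fix a point $p_k(t)\in T_{k-4}$ nearest to $t$. To the index $j=(k,t)$ assign

$$w_j=2^k,\qquad u_j=\frac{d(\cdot,t)-d(\cdot,p_k(t))}{d(t,p_k(t))},$$

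with $u_j=0$ if $t=p_k(t)$. Then $\|u_j\|_\infty\le1$ and $\sum_je^{-w_j}\le n\sum_{k\ge4}(2/e)^{2^k}\le n$.

By convexity and symmetry it suffices to decompose $f=d(\cdot,z)$. Let $z_q\in T_q$ be nearest to $z$, and put $z_{k-4}=p_k(z_k)$ and $\rho_k=d(z,z_k)$. We have

$$d(z_k,z_{k-4})\le\rho_k+d(z,T_{k-4}),\qquad\rho_{k-4}\le2\rho_k+d(z,T_{k-4}).$$

For $A=\sum_k2^{k/2}\rho_k$ the second inequality gives $A\le G+A/2$. The first then gives

$$\sum_{k\ge4}2^{k/2}d(z_k,z_{k-4})\le A+4G\le6G.$$

Now telescope along $z_0,z_4,\dots,z_q,z$. The last difference $h=d(\cdot,z)-d(\cdot,z_q)$ satisfies $\|h\|_\infty\le2^{-q/2}G\le4G/\sqrt m$. □

### 3.2 The Localized Rademacher Average

For a sample $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, write

$$\widehat R_m(\mathcal F)=E\sup_{f\in\mathcal F}\Big|\frac1m\sum_i\sigma_if(x_i)\Big|,\qquad \mathcal F_d(r)=\Big\{f\in\mathcal F_d:\frac1m\sum_if(x_i)^2\le r^2\Big\}.$$

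**Theorem 2.** *For every sample, every $r>0$ and every $n\ge1$,*

$$\widehat R_m(\mathcal F_d(r))\le\frac{4r\sqrt n+21\,\Gamma_{n,m}}{\sqrt m}.$$

We use Šidák's inequality [24] in the way Gluskin [13] did for discrepancy. It states that $P(\forall j:|Z_j|\le t_j)\ge\prod_jP(|Z_j|\le t_j)$ for every centred Gaussian vector $(Z_j)$.

*Proof.* Apply Proposition 1, and write $\bar f=m^{-1/2}(f(x_i))_i\in\mathbb R^m$. Let $H$ be the orthogonal complement of $\{\bar v:v\in E_0\}$, and let

$$K=\{a\in H:|\langle a,\bar u_j\rangle|\le2\sqrt{w_j}\ \text{ for all }j\}.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$ and $\xi_H$ its projection onto $H$. Since $\|\bar u_j\|_2\le1$,

$$P(\xi_H\in K)\ge\prod_j(1-e^{-2w_j})\ge\exp\Big(-\sum_je^{-w_j}\Big)\ge e^{-n}.$$

The variable $D=\operatorname{dist}(\xi_H,K)$ is a 1-Lipschitz function of $\xi$. Gaussian concentration gives $P(D=0)\le\exp(-(ED)^2/2)$, so $ED\le\sqrt{2n}$. Hence

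$$E\operatorname{dist}(\xi,K)\le\sqrt{2n+1}+\sqrt{2n}\le(\sqrt3+\sqrt2)\sqrt n.$$

Let $a$ be the point of $K$ nearest to $\xi$. As $K$ is convex and contains $0$, we have $\|a\|_2\le\|\xi\|_2$. For $f\in\mathcal F_d(r)$ the decomposition yields

$$|\langle\xi,\bar f\rangle|\le|\langle\xi-a,\bar f\rangle|+|\langle a,\bar f\rangle|\le r\operatorname{dist}(\xi,K)+12G+\frac{4G\|\xi\|_2}{\sqrt m}.$$

The expectation of the right side is at most $(\sqrt3+\sqrt2)r\sqrt n+16G$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. The claim follows as $G\downarrow\Gamma_{n,m}$. □

*Proof (Theorem 1(i)).* Take the shattered points as the sample, so that $m=64n$. By Lemma 1, for every sign vector $\sigma$ there is $f\in\mathcal F_d(\gamma)$ with $f(x_i)=\gamma\sigma_i$. Theorem 2 and (2) give

$$\gamma\le\frac{4\gamma\sqrt n+21\cdot32\,\Gamma_{n,n}}{8\sqrt n}=\frac\gamma2+84\Lambda_n.\qquad\square$$

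### 3.3 The Error of the Algorithm

The optimal learner of [1] is not the maximal margin algorithm. The next theorem shows that the same functional controls every classifier in $\mathcal F_d$ with a large margin, at the price of one logarithm. Its proof follows the randomization method of Schapire et al. [23], with a step size that depends on the level.

**Theorem 3.** *Let $m\ge n$ and $\gamma>16\Lambda_n$. Let $P$ be a Borel probability measure on $\mathcal X\times\{\pm1\}$, and $P_m$ the empirical measure of $m$ independent examples. With probability at least $1-\delta$, every $f\in\mathcal F_d$ satisfies*

$$P\big(yf(x)\le0\big)\le2P_m\big(yf(x)<\gamma\big)+C\,\frac{n\log(em/n)+\log(1/\delta)}m.$$

*Proof.* Choose $G>\Gamma_{n,n}$ such that $\Lambda=G/\sqrt n<\gamma/16$, and apply Proposition 1 with both parameters equal to $n$. Put $L=\log(em/n)$ and $q_j=G\sqrt{w_j}/(nL)$, so that $q_j\le\Lambda/L$. For an integer vector $\kappa=(\kappa_j)$ and $v\in E_0$, define $|\kappa|_w=\sum_jw_j|\kappa_j|$ and

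$$A_{\kappa,v}=\Big\{(x,y):y\Big(v+\sum_j\kappa_jq_ju_j\Big)(x)\le\gamma/2\Big\}.$$

For fixed $\kappa$ these are sublevel sets of an affine space of functions of dimension at most $2n+1$. They therefore form a class of VC dimension at most $2n+1$.

The relative deviation inequality (Theorem 5.1 of [6]) implies the following for a class with growth function $\Pi$: with probability $1-\delta'$, all its sets satisfy $P(A)\le2P_m(A)+\frac4m\log(4\Pi(2m)/\delta')$. Moreover

$$\sum_\kappa e^{-|\kappa|_w}\le\prod_j(1+4e^{-w_j})\le e^{4n}.$$

We take $\delta'=\delta e^{-4n-|\kappa|_w}$ and use Sauer's lemma. With probability at least $1-\delta$, for all $\kappa$ and $v$,

$$P(A_{\kappa,v})\le2P_m(A_{\kappa,v})+C\,\frac{nL+|\kappa|_w+\log(1/\delta)}m. \tag{3}$$

Now fix $f=v+\sum_j\lambda_ju_j+h$. Round each $\lambda_j/q_j$ to an adjacent integer $\kappa_j$, independently and without bias. Then $E|\kappa|_w=\sum_jw_j|\lambda_j|/q_j\le6nL$.

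At a fixed $x$, the rounding error $\sum_j(\kappa_jq_j-\lambda_j)u_j(x)$ has centred summands bounded by $\Lambda/L$, and variance at most $\sum_jq_j|\lambda_j|\le6\Lambda^2/L$. By Bernstein's inequality, each of its two tails beyond $4\Lambda$ has probability at most $e^{-L}\le n/m$. Since $\|h\|_\infty\le4\Lambda$ and $8\Lambda<\gamma/2$, we obtain

$$P(yf(x)\le0)\le E_\kappa P(A_{\kappa,v})+\frac nm,\qquad E_\kappa P_m(A_{\kappa,v})\le P_m(yf(x)<\gamma)+\frac nm.$$

Averaging (3) over $\kappa$ completes the proof. □

## 4 The Lower Bound for Arbitrary Metric Spaces

The proof of Theorem 1(ii) follows the scheme

$$\Gamma_{256n,n}\text{ large}\ \longrightarrow\ \text{many separated balls}\ \longrightarrow\ \text{independent random Lipschitz maps}\ \longrightarrow\ d'.$$

In this section $n$ is fixed, $\ell=\lfloor\log_2n\rfloor$ and $S=\{a\in\mathbb R^n:\|a\|_1=4\sqrt n\}$. We write $B(z,r)$ for the open ball. A set is called $s$-separated if its distinct points are at distance at least $s$. All random objects take finitely many values.

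### 4.1 Rich Balls

**Definition 3.** *Let $r>0$ and $t\ge0$. The pair $(z,r)$ is $t$-rich if there is a random map $g:\mathcal X\to\mathbb R^n$ whose coordinates are 1-Lipschitz and satisfy $|g_i(x)|\le(r-d(x,z))_+$, such that*

$$E\min\Big\{t,\ \sup_{x\in B(z,r)}\langle a,g(x)\rangle\Big\}\ge\frac t8\qquad\text{for all }a\in S.$$

*We denote by $V(z,r)$ the supremum of such $t$.*

Every pair is $0$-rich, and $V(z,r)\le32\sqrt n\,r$. Rescaling $g$ shows that a $t$-rich pair is $t'$-rich for $0\le t'\le t$. Using the same $g$ for a larger ball shows that

$$V(z',r')\le V(z,r)\qquad\text{if }d(z,z')+r'\le r. \tag{4}$$

We will use the following gluing property.

**(G)** *Let $(z_c)$ be a finite $4r$-separated family, and let $h_c$ be 1-Lipschitz functions with $|h_c|\le(2r-d(\cdot,z_c))_+$. Then $\sum_ch_c$ is 1-Lipschitz.*

Indeed, the balls $B(z_c,2r)$ are disjoint. If $x$ and $x'$ lie in the balls around $z_c\ne z_{c'}$, the values of the sum differ by at most $4r-d(x,z_c)-d(x',z_{c'})\le d(x,x')$. Otherwise at most one summand is involved.

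The first proposition is a growth condition in the sense of Talagrand [26].

**Proposition 2.** *Let $0\le k\le\ell$. Let $z_c$, $1\le c\le N_k$, be $4r$-separated points such that each $(z_c,r)$ is $t$-rich. Put $\tau=t+2^{k/2}r$ and $U=\bigcup_cB(z_c,2r)$. Then there is a random map $g=\sum_ch_c$, where the coordinates of the $h_c$ satisfy the hypotheses of (G), such that*

$$E\min\Big\{\tau,\ \sup_{x\in U}\langle a,g(x)\rangle\Big\}\ge\frac\tau8\qquad\text{for all }a\in S. \tag{5}$$

*In particular, $(z,R)$ is $\tau$-rich if $d(z,z_c)+2r\le R$ for all $c$.*

The second proposition says that the functional can be large only if there are many rich balls.

**Proposition 3.** *Let $M\ge1$ and $\Gamma_{M,n}>0$. Then there are $0\le k\le\ell$, $r>0$ and $t\ge0$ with*

$$t+2^{k/2}r\ge\Gamma_{M,n}/4000,$$

*and a $4r$-separated set of $MN_k$ points $z$ for which $(z,r)$ is $t$-rich.*

This is a variant of the majorizing measure theorem which provides $M$ disjoint witnesses instead of one. To prove it we improve a nearly optimal sequence $(T_k)$ and absorb the error term. This idea comes from van Handel's contraction principle [15]. The remainder of this subsection contains the two proofs.

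*Proof (Proposition 2).* Put $p=2^k\le n$, and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_p$ of size at most $2n/p$. Index the $N_k=2^p$ points by $c\in\{\pm1\}^p$. With independent uniform signs $\sigma_i$, define $\omega_c\in\{\pm1\}^n$ by $(\omega_c)_i=c_b\sigma_i$ for $i\in I_b$. For $a\in S$ let

$$Z=\max_c\langle a,\omega_c\rangle=\sum_b\Big|\sum_{i\in I_b}\sigma_ia_i\Big|,\qquad A=\sum_b\Big(\sum_{i\in I_b}a_i^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $A\ge\sqrt{p/(2n)}\,\|a\|_1=2\sqrt{2p}$. Khintchine's inequality $E|\sum_i\sigma_ia_i|\ge\|a\|_2/\sqrt2$ [25] gives $EZ\ge A/\sqrt2\ge2\sqrt p$. The triangle inequality in $L_2$ gives $EZ^2\le A^2$. By the Paley–Zygmund inequality, $P(Z\ge EZ/2)\ge1/8$. Hence

$$E\min\{\sqrt p,Z\}\ge\sqrt p/8. \tag{6}$$

Let $g_c$ witness the richness of $(z_c,r)$, with the family $(g_c)$ independent of $\sigma$. Put

$$h_c=g_c+\min\{r,\ (2r-d(\cdot,z_c))_+\}\,\omega_c.$$

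Each coordinate of $h_c$ is bounded in absolute value by $(2r-d(\cdot,z_c))_+$. To see that it is 1-Lipschitz, note that inside $B(z_c,r)$ only the first summand varies, and outside only the second. Between a point $x$ inside and a point $x'$ outside, the coordinate changes by at most $(r-d(x,z_c))+(d(x',z_c)-r)\le d(x,x')$.

Let $c^*$ be an index attaining $Z$, chosen as a function of $\sigma$ and $a$. On $B(z_{c^*},r)$ we have $\langle a,g\rangle=\langle a,g_{c^*}\rangle+rZ$. Therefore

$$\min\Big\{\tau,\sup_U\langle a,g\rangle\Big\}\ge\min\Big\{t,\sup_{B(z_{c^*},r)}\langle a,g_{c^*}\rangle\Big\}+r\min\{\sqrt p,Z\}.$$

Conditionally on $\sigma$, the first term has expectation at least $t/8$. Together with (6) this proves (5). The last assertion follows from (G), since $U\subset B(z,R)$ and $2r-d(x,z_c)\le R-d(x,z)$. □

*Proof (Proposition 3).* By scaling the metric we may assume $\Gamma_{M,n}=1$. Put $\theta=1/4000$ and $W=\min\{V,\theta\}$, and suppose that the conclusion fails. We construct a sequence $(T'_k)$ whose value in Definition 2 is smaller than $1$.

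*Step 1: two families of nets.* Let $k\le\ell$ and $r>0$. Every $4r$-separated subset of

$$\{x:V(x,r)+2^{k/2}r>\theta\}$$

has fewer than $MN_k$ points, since otherwise the conclusion would hold with $t=(\theta-2^{k/2}r)_+$. Let $Q_{k,r}$ be a maximal such subset.

Similarly, for $z\in\mathcal X$ and $R>0$, every $4r$-separated subset of

$$\{x:d(x,z)+2r\le R,\ \ V(x,r)+2^{k/2}r>V(z,R)\}$$

has fewer than $N_k$ points. Indeed, for $N_k$ such points the pairs $(x,r)$ would be $t$-rich for a common $t$ with $t+2^{k/2}r>V(z,R)$, contrary to Proposition 2. Let $Q_{k,r}(z,R)$ be a maximal such subset.

Suppose that $d(x,z)+2r\le R$ and that $x$ is at distance at least $4r$ from every point of $Q_{k,r}\cup Q_{k,r}(z,R)$. By maximality, $x$ lies in neither of the two displayed sets. Thus $V(x,r)+2^{k/2}r\le W(z,R)$, and so

$$2^{k/2}r\le W(z,R)-W(x,r). \tag{7}$$

*Step 2: regular radii.* Choose sets $T_k$ with $|T_k|\le MN_k$ and $\sum_{k\le\ell}2^{k/2}d(x,T_k)\le2$ for all $x$. Let $s_k(x)$ be the smallest integer power of two which is at least

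$$\max\Big\{4^{-k},\ \max_{k\le j\le\ell}2^{(j-k)/4}d(x,T_j)\Big\}.$$

Then $s_k(x)$ belongs to the set $D_k$ of powers of two in $[4^{-k},2]$, which has $2k+2$ elements. We have $d(x,T_k)\le s_k(x)$ and $s_{k+4}(x)\le s_k(x)/2$. In particular, for fixed $x$ the sequence $s_k(x)$ takes each value at most four times. Also

$$\sum_{k\le\ell}2^{k/2}s_k(x)\le2\Big(\sum_{k\ge0}2^{-3k/2}+2\sum_{i\ge0}2^{-i/4}\Big)\le30. \tag{8}$$

*Step 3: the new sequence.* For $k\le\min\{3,\ell\}$ let $T'_k=Q_{0,2\theta}$. This is a maximal $8\theta$-separated subset of the whole space, and it has fewer than $MN_0$ points. These levels contribute at most $8\theta(1+\sqrt2+2+2\sqrt2)\le58\theta$.

For $0\le k\le\ell-4$ let $T'_{k+4}$ be the union of $T_k$ and all the sets $Q_{k,r}$ and $Q_{k,r}(z,3s)$ with

$$z\in T_k,\qquad s\in D_k,\qquad r\in\{s,\ s/2,\ \dots,\ 2^{-10}s\}.$$

Its size is at most

$$MN_k+22(k+1)(MN_k+MN_k^2)\le45(k+1)MN_k^2\le MN_k^{16}=MN_{k+4}.$$

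*Step 4: its value.* Fix $x$ and $k\le\ell-4$. Put $s=s_k(x)$ and $\rho=d(x,T'_{k+4})\le s$, and let $z\in T_k$ be nearest to $x$.

If $\rho\ge2^{-8}s$, then one of the radii $r$ listed for this $s$ satisfies $4r\le\rho<8r$. In that case (7) applies with $R=3s$, and (4) gives $W(z,3s)\le W(x,4s)$. Hence, whether or not $\rho\ge2^{-8}s$,

$$2^{k/2}d(x,T'_{k+4})\le2^{-8}\,2^{k/2}s_k(x)+8\big[W(x,4s_k(x))-W(x,2^{-10}s_k(x))\big].$$

Each bracket is a sum of twelve consecutive increments $W(x,2^{i+1})-W(x,2^i)\ge0$. By Step 2, a given increment occurs for at most $48$ values of $k$. So the brackets add up to at most $48\theta$. Using (8), we obtain for every $x$

$$\sum_{k\le\ell}2^{k/2}d(x,T'_k)\le58\theta+4\Big(\frac{30}{256}+384\,\theta\Big)<0.9.$$

This contradicts $\Gamma_{M,n}=1$. □

### 4.2 From One Direction to All Directions

Inequality (5) concerns one vector $a$ at a time, whereas Lemma 1 requires all of them at once. A direct net argument would depend on the size of the unperturbed distances, which may be far larger than $r$. We avoid it by the compression argument used for random convex programs by Calafiore and Campi [8], see also [11].

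**Lemma 2.** *Let $K_1,\dots,K_J$, $J\ge n$, be independent random closed convex subsets of $\mathbb R^n$ with $P(a\in K_j)\le1-p$ for all $a\in S$ and all $j$. Then*

$$P\Big(S\cap\bigcap_jK_j\ne\emptyset\Big)\le2^n\binom Jn(1-p)^{J-n}.$$

*Proof.* Fix one of the $2^n$ facets $F$ of $S$. It is compact, convex and of dimension $n-1$. For $I\subset\{1,\dots,J\}$ let $a_I$ be the unique point of smallest Euclidean norm in $F\cap\bigcap_{j\in I}K_j$, if this set is nonempty.

Suppose that $a^*=a_{\{1,\dots,J\}}$ exists. The convex sets $F\cap K_j$ and $O=\{a\in F:\|a\|_2<\|a^*\|_2\}$ have no common point. By Helly's theorem, some subfamily of at most $n$ of them has no common point. This subfamily includes $O$, because all the other sets contain $a^*$. Hence $a^*=a_I$ for some $I$ with $|I|=n$.

For fixed $I$, the point $a_I$ depends only on the sets $K_j$ with $j\in I$. So the probability that it exists and lies in all the other sets is at most $(1-p)^{J-n}$. Now sum over $I$ and $F$. □

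### 4.3 Construction of the Metric

*Proof (Theorem 1(ii)).* By (2), $\Lambda_{256n}\le4\Gamma_{256n,n}/\sqrt n$, so $\Gamma_{256n,n}>0$. Apply Proposition 3 with $M=256n$ and put $\tau=t+2^{k/2}r$. From the $256nN_k$ points form $J=255n$ disjoint groups of $N_k$ points, and choose distinct $x_1,\dots,x_n$ among the remaining ones.

Proposition 2 gives for the $j$-th group a set $U_j$ and a random map $g^{(j)}$. Take these maps independent, let $\sigma_1,\dots,\sigma_J$ be further independent uniform signs, and put $g=\sum_j\sigma_jg^{(j)}$. By (G) the coordinates of $g$ are 1-Lipschitz. They are bounded by $2r$ and vanish at $x_1,\dots,x_n$. Define

$$f_i=g_i-2\big(2r-d(\cdot,x_i)\big)_+,\qquad d'(x,x')=d(x,x')+\frac\varepsilon3\max_{i\le n}|f_i(x)-f_i(x')|.$$

Each $f_i$ is 3-Lipschitz, so $d'$ is a metric with $d\le d'\le(1+\varepsilon)d$.

Let $z\in U_j$. Then $f_l(z)=g_l(z)$ for all $l$, while $f_l(x_i)$ equals $-4r$ for $l=i$ and $0$ otherwise. Since $4r+g_i(z)\ge2r\ge|g_l(z)|$, the maximum in $d'(x_i,z)$ equals $4r+g_i(z)$. Consequently

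$$\sum_ia_id'(x_i,z)=\sum_ia_i\Big(d(x_i,z)+\frac{4\varepsilon r}3\Big)+\frac\varepsilon3\,\sigma_j\langle a,g^{(j)}(z)\rangle,\qquad z\in U_j. \tag{9}$$

The first term on the right is not random. The closed convex sets

$$K_j=\Big\{a\in\mathbb R^n:\sup_{z\in U_j}\Big|\sum_ia_id'(x_i,z)\Big|\le\frac{\varepsilon\tau}{50}\Big\}$$

are therefore independent.

Fix $a\in S$. By (5), the event $\sup_{U_j}\langle a,g^{(j)}\rangle\ge\tau/16$ has probability at least $1/16$. On this event some $z\in U_j$ has $\frac\varepsilon3\langle a,g^{(j)}(z)\rangle>\varepsilon\tau/50$. For at least one of the two values of $\sigma_j$, the absolute value of (9) then exceeds $\varepsilon\tau/50$. Thus $P(a\in K_j)\le31/32$.

By Lemma 2, the probability that some $a\in S$ lies in all $K_j$ is at most $\big(510\,e\cdot e^{-254/32}\big)^n<1$. We fix a realization in which this does not happen. By homogeneity, for all $a\in\mathbb R^n$,

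$$\sup_z\Big|\sum_ia_id'(x_i,z)\Big|\ge\frac{\varepsilon\tau}{200\sqrt n}\,\|a\|_1\ge\frac{\varepsilon\,\Gamma_{256n,n}(d)}{8\cdot10^5\sqrt n}\,\|a\|_1. \tag{10}$$

The last coefficient is at least $\varepsilon\Lambda_{256n}/(3.2\cdot10^6)$, which is larger than $\gamma$. Lemma 1, applied to $d'$, completes the proof. □

## 5 Chaining compared to Covering Numbers

Let $e_j=\inf_{|T|\le j}\sup_xd(x,T)$ be the radius needed to cover $\mathcal X$ with $j$ balls. Directly from Definition 2,

$$\max_{2^k\le m}2^{k/2}e_{nN_k}\ \le\ \Gamma_{n,m}\ \le\ \sum_{2^k\le m}2^{k/2}e_{nN_k}. \tag{11}$$

### 5.1 The Global Rademacher Average

For a base point $x_0$, the class in (1) satisfies, by equation (9) of [16],

$$\widehat R_m(\mathcal F_2)=\frac BmE\sup_z\Big|\sum_i\sigma_i\big(d(x_i,z)-d(x_0,z)\big)\Big|.$$

The functions $d(\cdot,z)-d(x_0,z)$ lie in $\mathcal F_d(\Delta)$. So the case $n=1$ of Theorem 2 gives

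$$\widehat R_m(\mathcal F_2)\le\frac{B\,(4\Delta+21\,\Gamma_{1,m})}{\sqrt m}. \tag{12}$$

We have $N(s,\mathcal X,d)>N_k$ for $s<e_{N_k}$, and $N(s,\mathcal X,d)\ge2$ for $s<\Delta/2$. By (11), $\Delta+\Gamma_{1,m}$ is therefore at most a constant times the entropy integral. Thus (12) contains (1).

The bound (12) is nearly attained on every space. Let $\log^*m$ be the number of applications of $\log_2$ needed to bring $m$ down to at most $1$.

**Corollary 2.** *Let $B=1$ and $m\ge2$. Let $R^*_m$ be the supremum of $\widehat R_m(\mathcal F_2)$ over all samples of size $m$ and all metrics $d\le d'\le2d$. Then*

$$\frac{c}{\log^*m}\cdot\frac{\Delta+\Gamma_{1,m}}{\sqrt m}\ \le\ R^*_m\ \le\ C\,\frac{\Delta+\Gamma_{1,m}}{\sqrt m}.$$

*Proof.* The upper bound follows from (12). A sample which repeats one point at distance at least $\Delta/3$ from $x_0$ gives $\sqrt m\,R_m^*\ge c\Delta$.

Let $n\le m$ with $\Gamma_{256n,n}>0$. Take the metric and the points of (10) with $\varepsilon=1$. Form a sample from these points in which each occurs at least $m/(2n)$ times. If $a_i$ is the sum of the signs attached to the copies of $x_i$, then $E\|a\|_1\ge\sqrt{nm}/2$ by Khintchine's inequality. The terms containing $x_0$ change the average by at most $2\Delta/\sqrt m$. Hence $\sqrt m\,R^*_m\ge c\,\Gamma_{256n,n}-2\Delta$, and altogether

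$$\Delta+\max_{n\le m}\Gamma_{256n,n}\le C\sqrt m\,R^*_m.$$

Now let $5\le j\le\log_2m$ and $j'=\lceil\log_2(j+8)\rceil<j$. Sets admissible for $\Gamma_{256\cdot2^j,\,2^j}$ satisfy $|T_{k-1}|\le2^{j+8}N_{k-1}\le N_k$ for $j'<k\le j$. At the cost of a factor $\sqrt2$, they can serve for the levels $j'<k\le j$ of $\Gamma_{1,m}$.

Start with $j=\lfloor\log_2m\rfloor$ and replace $j$ by $j'$ as long as $j\ge5$. This takes at most $C\log^*m$ steps, and the remaining levels cost at most $12\Delta$. Thus $\Gamma_{1,m}\le12\Delta+C\log^*m\cdot\max_{n\le m}\Gamma_{256n,n}$. □

### 5.2 Examples

We compute $\nu(\gamma)$ for small $\gamma$. The orders of magnitude correspond to those known for the entropy of convex hulls [5, 9, 12]. What Theorem 1 adds is that they are attained, up to a small distortion, on each individual space.

*Finite dimension.* For the unit ball of any $D$-dimensional normed space, comparison of volumes gives $j^{-1/D}\le e_j\le3j^{-1/D}$. By (11), with universal constants,

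$$\Lambda_n\asymp n^{-1/D}\min\{1,\sqrt{D/n}\},\qquad\nu(\gamma)\asymp D\,\gamma^{-2D/(D+2)}.$$

From (1) one obtains only $\mathrm{fat}_\gamma\le CD\gamma^{-2}$.

*Polynomial entropy.* Let $\log N(s,\mathcal X,d)\asymp s^{-p}$ as $s\to0$. For $p\ne2$ the two sides of (11) have the same order. We get

$$\nu(\gamma)\asymp\gamma^{-2}(\log(1/\gamma))^{1-2/p}\quad(p<2),\qquad\nu(\gamma)\asymp\gamma^{-p}\quad(p>2).$$

*The critical case.* For $p=2$ the integral in (1) diverges, and (11) only places $\Gamma_{n,n}$ between the orders $1$ and $\log n$. Both ends occur.

First let $\mathcal X_1=\{0\}\cup\{v_j/\sqrt{\log_2j}:j\ge2\}$, with $v_j$ orthonormal. Let $T_k$ consist of $0$ and the points with $j\le N_k$. Summing a geometric series gives $\Gamma_{1,m}\le4$ for all $m$. So (12) is of order $m^{-1/2}$, and $\nu(\gamma)\asymp\gamma^{-2}$.

Next let $\mathcal X_2=\prod_{k\ge0}\{1,\dots,N_k\}$, where two sequences are at distance $2^{-k/2}$ if they first differ at index $k$. There are $N_k/2$ closed balls of radius $2^{-k/2}$. If $N_k\ge n$, a set $T_k$ of at most $nN_k\le N_{k+1}$ points meets at most half of the balls of radius $2^{-(k+2)/2}$. A uniformly random $x$ then has $d(x,T_k)\ge2^{-(k+1)/2}$ with probability at least $1/2$. Summing over these $k$ gives $\Gamma_{n,n}\asymp\log n$, and so $\nu(\gamma)\asymp\gamma^{-2}\log^2(1/\gamma)$.

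Both spaces have $e_j\asymp(\log j)^{-1/2}$. The order of the covering radii therefore does not determine the quantity in Corollary 1.

## 6 Conclusion and Perspectives

We have determined the margin dimension of the classifier of Hein and Bousquet on every bounded metric space, in the worst case over small distortions of the metric and up to constants in the margin and the dimension. The results fit together as follows:

$$(\mathcal X,d)\ \xrightarrow{\ \text{chaining}\ }\ (\Lambda_n)\ \overset{\text{Theorem 1}}{\longleftrightarrow}\ \sup_{d'}\mathrm{fat}_\gamma(d')\ \longleftrightarrow\ \text{sample complexity}.$$

Several questions remain. A particular metric may have a much smaller capacity than its perturbations, as the equilateral space shows. The dimension-free bounds of [18] for balls with a margin in $L_p$ likewise use the exact form of the distance. It would be interesting to know which metrics have this property.

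Our metric $d'$ depends on $n$, and one may ask for which spaces a single perturbation works for all $n$. Finally, we have not settled whether the factor $\log^*m$ in Corollary 2 is necessary, or whether the logarithm in Theorem 3 can be removed for the exact maximizer of the margin.
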